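# Which Intermediate Variables Must Be Regularized? The Sample Complexity of Wide TuckER Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate variables regularization (IVR) penalizes twelve quantities that arise when a tensor decomposition scores a training triplet. We determine how many triplets IVR needs and how far this number can be reduced. We consider TuckER models of width at least $n$, trained to near global optimality with the squared loss on a bounded $n\times n\times n$ tensor of multilinear rank at most $(r,r,r)$. Our bounds are for constant mean squared error under the worst sampling distribution, with $r$ above a constant, and are tight up to logarithmic factors. IVR needs $nr^2$ triplets, even without noise and however its coefficients are tuned. Adding one term, the norm of the core, reduces this to $nr+r^3$, which is optimal among all estimators. More generally, we classify the 127 regularizers that combine the embedding norms with a nonempty set of partial contractions of the core. For $n\ge r^5$, exactly four sample complexities occur: $n^2r$, $nr^2$, $nr^{3/2}$ and $nr$. In this range, a regularizer is optimal if and only if it penalizes the core and all three vector-valued contractions.

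## 1 Introduction

Knowledge graph completion asks for the missing entries of a tensor indexed by head entities, relations and tail entities. TuckER (Balažević et al., 2019) scores a triplet by contracting a learned core with three embeddings. A sufficiently wide TuckER model represents every tensor, so its predictions on unseen triplets depend on the regularizer.

Xiao and Cao (2024) proposed IVR, which penalizes the embeddings and the partial results of the contraction, in every order of evaluation. They justified it by comparing the penalty with the overlapped trace norm. That comparison does not say how much data IVR needs. It also concerns a penalty on the whole tensor, whereas training uses a weighted penalty that is evaluated only on observed triplets.

We analyze the weighted penalty directly. All three modes have size $n$, the embeddings are untied and have dimension $D\ge n$, and the target is bounded with multilinear rank at most $(r,r,r)$. We use the squared loss and ask when all near-minimizers attain a fixed small error under every sampling distribution. The rank $r$ is assumed to exceed a constant.

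The analysis shows that IVR omits one important variable, the core itself. The core is never the result of a contraction, so its norm is absent from the penalty. A wide model can therefore store the training labels in its core at a lower cost than it can represent the target.

Our contributions, with logarithmic factors suppressed, are as follows:

1. We prove that IVR has sample complexity $nr^2$. The lower bound holds for every near-minimizer and all coefficients, with noiseless labels. When the coefficients are comparable, it also holds under uniform sampling.
2. We prove that IVR with the core norm added has sample complexity $nr+r^3$. The upper bound needs no incoherence assumption and holds at every width $D\ge r$.
3. We determine the effect of every possible selection of contractions when $n\ge r^5$. For 120 of the 127 selections, the result holds for all $n\ge r$.

## 2 Related Work

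**Tensor Decomposition Based Models.** Parameter counting bounds the capacity of Tucker models in terms of their width (Khavari and Rabusseau, 2021), and rank-constrained estimators have completion guarantees (Lee and Wang, 2020; López et al., 2024). These arguments give no guarantee for a model of width $D\ge n$. Lee et al. (2024) give PAC-Bayesian upper bounds for a broad class of knowledge graph encoders and decoders.

**Regularization.** The overlapped trace norm needs order $n^2r$ Gaussian measurements (Tomioka et al., 2011; Mu et al., 2014). The first of our four cases is a counterpart of this fact for the weighted penalty. Ghadermarzy et al. (2019) extended the matrix max-norm (Srebro and Shraibman, 2005) to tensors. For third-order tensors of CP rank $r$, their guarantee needs order $nr^6$ entries. The estimates of Harris and Zhu (2021) lower this to $nr^4$; see the comparison in López et al. (2024). Our bound $nr+r^3$ applies to the larger class of tensors of multilinear rank at most $(r,r,r)$. We know of no earlier sample complexity bound for weighted IVR.

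**Compression and Flatness.** Our upper bounds use random projection (Arriaga and Vempala, 2006) and the principle that a model stable under noise can be compressed (Arora et al., 2018). Kolbeinsson et al. (2019) sketch Tucker factors as a form of dropout. Wei and Ma (2019) obtain generalization bounds from Jacobian norms on the training set, and Ding et al. (2022) analyze flat minima in matrix recovery. The main additional step here reduces a trilinear model to a quadratic one while preserving its gradient bounds. This step shows that three of the IVR terms can be dispensed with.

## 3 Methods

Section 3.1 sets up a family of regularizers, and Section 3.2 locates IVR in it. Section 3.3 states the bounds.

### 3.1 General Form

A model $\theta$ consists of a core $W\in\mathbb R^{D\times D\times D}$ and embeddings $e_a:[n]\to\mathbb R^D$ for $a=1,2,3$. We view $W$ as a trilinear form. The score of a triplet $x\in[n]^3$ is
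$$X_x=W\big(e_1(x_1),e_2(x_2),e_3(x_3)\big).$$

For nonempty $S\subseteq\{1,2,3\}$, let $Z_S(x)$ be the contraction of $W$ with $e_a(x_a)$ in each mode $a\notin S$. There are three *vector variables*, such as $Z_1=W(\cdot,e_2,e_3)$, three *matrix variables*, such as $Z_{12}=W(\cdot,\cdot,e_3)$, and the core $Z_{123}=W$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and put $\rho_S(x)=\prod_{a\in S}\|e_a(x_a)\|$.

Fix a power $\alpha>0$. Each nonempty family $\mathcal F$ of these seven sets defines a regularizer
$$\operatorname{reg}(x)=\sum_{1\le|T|\le2}\mu_T\,\rho_T(x)^\alpha+\sum_{S\in\mathcal F}\lambda_S\,\|Z_S(x)\|^\alpha. \tag{1}$$
The coefficients are positive, except that $\mu_T$ may vanish when $|T|=2$.

**Data.** A *rank-$r$ distribution* is a law of $(x,y)\in[n]^3\times\{\pm1\}$ with $\mathbb E[y\mid x]=X^*_x$, where $X^*\in[-1,1]^{n\times n\times n}$ and all three unfoldings of $X^*$ have rank at most $r$. The marginal law $\pi$ of $x$ is arbitrary. The distribution is *noiseless* if $y=X_x^*$ almost surely.

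**Objective.** Let $\hat{\mathbb E}$ denote the average over $m$ independent samples. Set
$$J(\theta)=\hat{\mathbb E}\big[(X_x-y)^2+\operatorname{reg}(x)\big],\qquad \operatorname{err}(\theta)=\mathbb E\big(\bar X_x-X_x^*\big)^2,$$
where the bar denotes clipping to $[-1,1]$. An *$\eta$-minimizer* is a model with $J(\theta)\le(1+\eta)\inf J$.

The zero model shows that $\inf J\le1$. Also $\inf J>0$, because $|X_x|\le\rho_S(x)\|Z_S(x)\|$. Hence $\eta$-minimizers exist for every $\eta>0$.

**Sample Complexity.** Let $m^*(\mathcal F)$ be the least $m_0$ with the following property. For each $m\ge m_0$, there are coefficients such that, under every rank-$r$ distribution, with probability at least $1/2$ all $10^{-4}$-minimizers have $\operatorname{err}\le1/100$.

### 3.2 Intermediate Variables Regularization

For TuckER, the weighted IVR of Xiao and Cao (2024, Eq. (4)) is Eq. (1) with $\mathcal F$ consisting of the three vector variables and the three matrix variables. Terms of the same kind share a coefficient. Their reduced version, IVR-1, keeps only the embedding norms and the vector variables. Weight decay on all parameters corresponds to $\alpha=2$ with only the core in $\mathcal F$.

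We call the family of all seven variables *complete*. It is IVR with the single term $\lambda_{123}\|W\|^\alpha$ added. Table 1 divides all families into four types.

**Table 1.** The four types of regularizer.

| Type | Condition on $\mathcal F$ | Families | Example | $M(\mathcal F)$ |
|---|---|---|---|---|
| I | no core, no matrix variable | 7 | IVR-1 | $n^2r$ |
| II | no core, some matrix variable | 56 | IVR | $nr^2$ |
| III | core, some vector variable missing | 56 | weight decay | $nr^{3/2}+r^3$ |
| IV | core and all vector variables | 8 | complete family | $nr+r^3$ |

### 3.3 Theoretical Analysis

**Theorem 1.** *For every $\alpha>0$ there are $c,C,r_0>0$ such that the following holds for $r_0\le r\le n\le D$. Let $\mathcal F$ be any nonempty family. If it has type IV and is not complete, assume also that $n\ge r^5$. Then*
$$c\,M(\mathcal F)\le m^*(\mathcal F)\le C\,M(\mathcal F)\log^C(2n).$$

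The theorem follows from four propositions. The first gives the upper bounds.

**Proposition 1.** *Let $\alpha>0$, $0<\varepsilon<1$ and $1\le r\le\min(n,D)$. If $\mathcal F$ has type IV and is not complete, assume $n\ge r^5$. Put $\eta=\varepsilon/50$, $\mu_T=\eta$ and $\lambda_S=\eta r^{-\alpha|S|/2}$. There is $C=C(\alpha,\varepsilon)$ such that, for every rank-$r$ distribution and $m\ge CM(\mathcal F)\log^C(2n)$, with probability at least $0.9$ all $\eta$-minimizers have $\operatorname{err}\le\varepsilon$.*

The next two propositions hold for all coefficients simultaneously, so tuning the coefficients on validation data does not avoid them.

**Proposition 2.** *For every $\alpha>0$ there are $\beta,C,r_0>0$ such that the following holds. Let $r_0\le r\le n\le D$ with $r\mid n$, and let $\mathcal F$ have type I or II. There is a noiseless rank-$r$ distribution such that, whenever*
$$CM(\mathcal F)/r\le m\le\beta M(\mathcal F),$$
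*with probability at least $0.9$ every $0.01$-minimizer, for every choice of coefficients, has $\operatorname{err}\ge1/20$.*

*For type I, $\pi$ is uniform on $[n]^3$. For IVR with coefficients within a factor $\Lambda$ of one another, $\pi$ can also be taken uniform, with $\beta$ and $r_0$ depending on $\alpha$ and $\Lambda$.*

**Proposition 3.** *For every $\alpha>0$ there are $\beta,r_0>0$ such that the following holds. Let $r\ge r_0$ and $r^{3/2}\le n\le D$, and let $\mathcal F$ have type III. There is a rank-$r$ distribution, with label noise, such that for $m=(n-r)\lfloor\beta r^{3/2}\rfloor$, with probability at least $0.9$ every $0.01$-minimizer, for every choice of coefficients, has $\operatorname{err}>1/100$.*

The last proposition is the standard shattering bound (cf. Khavari and Rabusseau, 2021).

**Proposition 4.** *Let $r\le n$ be sufficiently large and $m\le\frac12\max(nr,r^3)$. For every estimator there is a noiseless rank-$r$ distribution under which its error is at least $1/5$ with probability at least $0.9$.*

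Proposition 2 gives the lower bounds of Theorem 1 for types I and II, after discarding fewer than half of the indices to make $r$ divide $n$. Proposition 3 covers type III when $n\ge r^{3/2}$. Proposition 4, applied to any rule that selects a near-minimizer, covers the remaining cases. The proofs are in Appendices A and B.

The upper bounds come from an interpretation of the intermediate variables. Suppose the embeddings have norm at most one, and project each mode at random to dimension $k$. The resulting score at $x$ has mean $X_x$ and variance at most
$$\sum_{S\ne\emptyset}(2/k)^{|S|}\|Z_S(x)\|^2.$$
A bounded target of rank $r$ admits a factorization with $\|Z_S(x)\|^2\le r^{|S|}$. Any model with comparable norms can therefore be compressed to width about $r$. IVR controls six of the seven terms in this variance.

## 4 Examples

We describe the instances behind the lower bounds and then compare the individual terms.

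### 4.1 Settings

Let $B\in\{\pm1\}^{r\times r\times r}$ be the sign tensor supplied by Lemma 6; a random tensor works. Divide each mode into consecutive blocks of length $r$. A product of three blocks is a *cube*.

**Repeated communities.** Let $X^*$ equal $B$ on every cube, and use noiseless labels. For type I, and for the uniform statement about IVR, sample uniformly from $[n]^3$. For type II, sample uniformly from the $n/r$ diagonal cubes. This is a graph with $n/r$ communities that all follow the same pattern.

**One community with noise.** For type III, assume by symmetry that $Z_1$ is not penalized. Let $q=\lfloor\beta r^{3/2}\rfloor$ and
$$\Gamma=\{(i,j,j):r<i\le n,\ r<j\le r+q\}.$$
With probability $1/2$, draw $x$ uniformly from $[r]^3$ and label it $B_x$. Otherwise draw $x$ uniformly from $\Gamma$ and label it by a fair coin. The target is $B$ padded with zeros.

### 4.2 Results

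In the first instance, a model can use one-hot embeddings and copy the labels into its core. The squared norm of a matrix variable then counts the observations in one slice, about $m/n$. An accurate model must pay order $r^2$ on a constant fraction of the triplets. IVR therefore prefers storing the labels until $m$ reaches order $nr^2$. The squared core norm of this model is about $m$, compared with $r^3$ for the target, so the core term detects the difference.

In the second instance, the noise is stored in the head embeddings. The only variable that becomes too large is $Z_1$.

### 4.3 Ablation Studies

Take $n\ge r^5$ and start from the complete family. Up to logarithmic factors, Theorem 1 gives the following costs:

- Removing the core multiplies the sample complexity by $r$.
- Removing any one vector variable multiplies it by $\sqrt r$.
- Removing all three matrix variables leaves it unchanged.

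Thus $\{Z_1,Z_2,Z_3,W\}$ is the unique minimal optimal family.

## 5 Conclusion

For wide TuckER models with the squared loss, the worst-case sample complexity of IVR can be improved by a factor $\min(r,n/r)$ and no more, up to logarithms. Penalizing the core achieves the whole improvement.

The lower bounds use $D\ge n$. For $r\le D<n$, Proposition 2 applies to a subgraph with about $D$ indices per mode, but we do not have matching bounds. In particular, our results do not predict the outcome of Xiao and Cao's experiments, which use narrow models, a multiclass loss and ranking metrics. We make no claim about efficient optimization. The seven incomplete families of type IV remain open for $n<r^5$, where our proof gives the upper bound $nr+r^6$ up to logarithms.

## Appendix A: Proofs of the Upper Bounds

A model is *normalized* if all its embeddings have norm at most one. Fix $\eta\in(0,1)$. The *entropy* of a subset of $\mathbb R^I$ is the logarithm of the size of its smallest $\eta$-cover in the maximum norm. Classes of models in this appendix include all widths.

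The parameters $K$ and $b$ are at least one. The notation $\tilde O$ hides a constant times a fixed power of $\log(2nKb)/\eta$. *Rounding* a polynomially bounded parameter means moving it to a fixed grid of inverse polynomial mesh, at an entropy cost of $\tilde O(1)$. The symbols $\sigma_x$ denote independent uniform signs.

We use three published results.

**(F1)** A set $\mathcal G\subseteq[-L,L]^I$ with fat-shattering dimension $d$ at scale $\eta/4$ has entropy $O((1+d)\log^2(2+|I|L/\eta))$ (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). In particular, suppose that $I\subseteq[n]^3$, that $L$ is polynomially bounded, and that for some $\Delta\ge1$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_{x\in I'}\sigma_xg_x\le\sqrt{\Delta|I'|}\qquad\text{for all }I'\subseteq I.$$
Then the entropy is $\tilde O(\Delta)$, since the left side is at least $\eta|I'|/4$ on a shattered set.

**(F2)** A polynomial $f$ of degree at most six in Gaussian variables satisfies $\|f\|_{L^p}\le(p-1)^3\|f\|_{L^2}$ for $p\ge2$ (Janson, 1997, Theorem 5.10). Minkowski's inequality extends this to vector-valued $f$. Hence any $O(n^3)$ such polynomials simultaneously satisfy $\|f\|\le C\log^3(2n)(\mathbb E\|f\|^2)^{1/2}$ with probability at least $0.9$.

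**(F3)** Symmetric $p\times p$ matrices $A_x$ satisfy $\mathbb E\|\sum\sigma_xA_x\|_{\rm op}\le\sqrt{2\log(2p)\|\sum A_x^2\|_{\rm op}}$ (Tropp, 2015, Theorem 4.1.1).

We also need a variance calculation. Let $Q_a$ be orthogonal projections, and let $G_a$ be independent matrices with $k$ rows and independent $N(0,1/k)$ entries. For a normalized model, put
$$\xi_a(i)=Q_a(G_a^\top G_a-\mathrm{Id})Q_ae_a(i).$$
Since $\operatorname{Var}\langle Gu,Gv\rangle=(\|u\|^2\|v\|^2+\langle u,v\rangle^2)/k$, this vector is centered and has covariance at most $(2/k)Q_a$. Write $Q_S=\bigotimes_{a\in S}Q_a$. Independence gives, for every fixed tensor $Z$,
$$\mathbb E\Big\langle Z,\bigotimes_{a\in S}\xi_a(x_a)\Big\rangle^2\le(2/k)^{|S|}\|Q_SZ\|^2. \tag{2}$$

**Lemma 1.** *Consider normalized models with $\|W\|\le b$.*

*(a) Fix $I\subseteq[n]^3$. Restrict to models that admit projections $Q_a$ of corank at most $K$ with $\|Q_SZ_S(x)\|^2\le K^{|S|}$ for all nonempty $S$ and all $x\in I$. Their restrictions $X|_I$ have entropy $\tilde O(nK+b^2)$.*

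*(b) Without this restriction, the tensors $X$ have entropy $\tilde O(nb+b^2)$ on $[n]^3$.*

*Proof.* (a) Let the columns of $U_a$ be an orthonormal basis of $\ker Q_a$. Form $A_a$ by stacking $U_a^\top$ above $G_aQ_a$. Then $A_a^\top A_ae_a=e_a+\xi_a$ and $\mathbb EA_a^\top A_a=\mathrm{Id}$.

The model with embeddings $A_ae_a$ and core $W'=(A_1\otimes A_2\otimes A_3)W$ has width at most $K+k$. Its scores are
$$X'_x=X_x+\sum_{S\ne\emptyset}\Big\langle Z_S(x),\bigotimes_{a\in S}\xi_a(x_a)\Big\rangle.$$
Take $k=\lceil CK\log^6(2n)/\eta^2\rceil$. By (2) and (F2), $|X'-X|\le\eta/3$ on $I$ with probability at least $0.9$. By the $\chi^2$ tail bound, all new embeddings have norm at most $2$ with probability at least $0.9$. By Markov's inequality, $\|W'\|\le2b$ with probability at least $3/4$. Fix an outcome with all three properties.

Move the new embeddings to an $\eta/(100b)$-net of the ball of radius $2$. This changes each score by less than $\eta/3$ and costs entropy $\tilde O(nK)$. For fixed embeddings, the scores are linear in $W'$, with feature vectors of norm at most $8$. So (F1) applies at scale $\eta/3$ with $\Delta=(16b)^2$.

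(b) Let $Q_a$ remove the top $\lfloor b\rfloor$ left singular vectors of the mode-$a$ unfolding of $W$, or all of them if there are fewer. The remaining squared singular values are at most $b^2/(\lfloor b\rfloor+1)\le b$. Hence $\|Q_aZ_a(x)\|^2\le b$. For $|S|\ge2$, we have $\|Z_S(x)\|^2\le b^2\le b^{|S|}$. Apply (a) with $K=b$. ∎

The penalty bounds $Z_S$ only at some triplets. The next lemma gives a short approximate description of where such a bound holds.

**Lemma 2.** *There is a list of subsets of $[n]^3$, of logarithmic size $\tilde O(nK+K^2)$, with the following property. For every normalized model with $\|W\|^2\le K^3$ and every nonempty $S$, some member $I_S$ satisfies*
$$\{x:\|Z_S(x)\|^2\le K^{|S|}\}\subseteq I_S\subseteq\{x:\|Z_S(x)\|^2\le(64K)^{|S|}\}.$$

*Proof.* If $|S|\ge2$, the set on the left depends on at most one index, so there are at most $2^n$ possibilities.

By symmetry it remains to treat $S=\{1\}$. The $\chi^2$ tail bound and Markov's inequality give a matrix $G$ with $\ell=O(\log 2n)$ rows such that
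$$\tfrac12\|Z_1(x)\|\le\|GZ_1(x)\|\le2\|Z_1(x)\|\quad\text{for all }x,\qquad\|(G\otimes\mathrm{Id}\otimes\mathrm{Id})W\|\le2K^{3/2}.$$
Each coordinate of $GZ_1(x)/\sqrt K$ is the score of a normalized model with a constant first embedding and core norm at most $2K$. Apply Lemma 1(b) to each coordinate at scale $1/(2\sqrt\ell)$. This gives a function $v$, from a list of logarithmic size $\tilde O(nK+K^2)$, with $\|v(x)-GZ_1(x)/\sqrt K\|\le1$ for all $x$. Take $I_S=\{x:\|v(x)\|\le3\}$. ∎

The next two lemmas remove the need for matrix variables. The rescaling of matrices in the first resembles the reweighting of Hsieh et al. (2023).

**Lemma 3.** *Let $f_x$, $x\in I$, be polynomials of degree at most two on $\mathbb R^p$. Let $R,L>0$, and let $\mathcal U$ be a nonempty set on which $\|u\|\le R$ and $\|\nabla f_x(u)\|\le L$ for all $x\in I$. Then*
$$\mathbb E\sup_{u\in\mathcal U}\sum_{x\in I}\sigma_xf_x(u)\le9RL\sqrt{|I|\log(2p)}.$$

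*Proof.* Fix $u_0\in\mathcal U$, and let $A_x$ be the Hessian of $f_x$. For $v=u-u_0$,
$$f_x(u)=f_x(u_0)+\langle\nabla f_x(u_0),v\rangle+\tfrac12v^\top A_xv.$$
Here $\|v\|\le2R$ and $\|A_xv\|=\|\nabla f_x(u)-\nabla f_x(u_0)\|\le2L$. The constant terms contribute zero, and the linear terms contribute at most $2RL\sqrt{|I|}$.

Put $\tau=L^2|I|/R^2$, $\Sigma=\tau\,\mathrm{Id}+\sum_xA_x^2$ and $\tilde A_x=\Sigma^{-1/2}A_x\Sigma^{-1/2}$. Then $v^\top\Sigma v\le8L^2|I|$. Since $\Sigma^{-1}\preceq\tau^{-1}\mathrm{Id}$,
$$\sum_x\tilde A_x^2\preceq\tau^{-1}\Sigma^{-1/2}\Big(\sum_xA_x^2\Big)\Sigma^{-1/2}\preceq\tau^{-1}\mathrm{Id}.$$
By (F3), the quadratic terms contribute at most
$$4L^2|I|\sqrt{2\log(2p)/\tau}=4RL\sqrt{2|I|\log(2p)}.$$
Adding the two bounds proves the lemma. ∎

**Lemma 4.** *Fix $I\subseteq[n]^3$. Consider normalized models with $\|W\|^2\le K^3$ and $\|Z_a(x)\|^2\le K$ for $a=1,2,3$ and all $x\in I$. Their restrictions $X|_I$ have entropy $\tilde O(nK+K^6)$.*

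*Proof.* Put $\delta=\eta/10$.

*Step 1: fix the core.* We use the greedy decomposition of Fernandez de la Vega et al. (2005). Start with $E=W$. While there are unit vectors with $E(u,v,w)>\delta$, subtract $E(u,v,w)\,u\otimes v\otimes w$ from $E$. Each step lowers $\|E\|^2$ by more than $\delta^2$, so there are at most $D_0=\lceil K^3/\delta^2\rceil$ steps.

Replace $W$ by the sum of the subtracted terms. This changes each score and each vector variable by at most $\delta$, and the new core has norm at most $2K^{3/2}$. In each mode, project the embeddings onto the span of the selected vectors, and embed this span isometrically in $\mathbb R^{D_0}$. The scores and the norms of the vector variables are unchanged.

The core now has $O(D_0^2)$ polynomially bounded parameters. Round them so that the core moves by at most $\delta$. At entropy cost $\tilde O(K^6)$ and score error $2\delta$, we may thus assume that $W$ is fixed, that $\|W\|\le3K^{3/2}$, and that $\|Z_a\|\le2\sqrt K$ on $I$.

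*Step 2: fix coarse embeddings.* Apply (2) with $Q_a=\mathrm{Id}$. Suppressing the indices $x_a$, we get
$$\mathbb E\,W(\xi_1,\xi_2,\xi_3)^2\le9K^3(2/k)^3,\qquad\mathbb E\|W(\cdot,\xi_2,\xi_3)\|^2\le9K^3(2/k)^2,$$
and the analogous bounds in the other two modes. By (F2) and Markov's inequality, for some $k=\tilde O(K)$ there are matrices with $\|G_a\|^2\le10D_0$ such that, at every triplet and in every mode,
$$|W(\xi_1,\xi_2,\xi_3)|\le\delta/2,\qquad\|W(\cdot,\xi_2,\xi_3)\|\le\sqrt K/2. \tag{3}$$

The vectors $\tilde e_a(i)=e_a(i)+\xi_a(i)=G_a^\top(G_ae_a(i))$ are determined by the $3k(D_0+n)$ entries of the $G_a$ and the $G_ae_a(i)$. Round these entries and redefine $\xi_a=\tilde e_a-e_a$. At entropy cost $\tilde O(nK+K^4)$, we may assume that $\tilde e$ is fixed and that (3) holds with its right sides doubled.

*Step 3: cancel the cubic term.* For fixed $W$ and $\tilde e$, define a polynomial in $e\in\mathbb R^{3nD_0}$ by
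$$f_x(e)=W(e_1,e_2,e_3)+W(\tilde e_1-e_1,\tilde e_2-e_2,\tilde e_3-e_3),$$
with the embeddings evaluated at $x$. The cubic terms cancel, so $f_x$ has degree at most two.

Let $\mathcal U$ be the set of embeddings that arise together with this $W$ and $\tilde e$. For $e\in\mathcal U$, we have $\|e\|^2\le3n$, and $f_x(e)$ is within $\delta$ of the score. The gradient of $f_x$ has three nonzero blocks. The first is $Z_1(x)-W(\cdot,\xi_2,\xi_3)$, which has norm at most $3\sqrt K$ for $x\in I$. The other two obey the same bound.

Lemma 3 therefore applies to every subset of $I$ with $R=\sqrt{3n}$ and $L=6\sqrt K$. Also $|f_x|\le3\sqrt K$ on $\mathcal U$ for $x\in I$. By (F1), the vectors $(f_x(e))_{x\in I}$ have entropy $\tilde O(nK)$ at scale $\delta$. The total error is at most $4\delta<\eta$. ∎

Call a triplet $x$ *$K$-regular* if its three embeddings have norm at most one and $\|Z_S(x)\|^2\le K^{|S|}$ for all $S\in\mathcal F$.

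**Lemma 5.** *There is a list of pairs $(I,Y)$, with $I\subseteq[n]^3$ and $Y\in\mathbb R^I$, such that every model has a pair for which $I$ contains all $K$-regular triplets and $|X-Y|\le\eta$ on $I$. For types I, II, III and IV, respectively, its logarithmic size is*
$$\tilde O(n^2K),\qquad\tilde O(nK^2),\qquad\tilde O(nK^{3/2}+K^3),\qquad\tilde O(nK+K^6).$$
*For the complete family it is $\tilde O(nK+K^3)$.*

*Proof.* Record which embeddings have norm greater than one; there are $2^{3n}$ possibilities. Set them to zero and exclude their triplets from $I$. This reduces the claim to normalized models.

Suppose first that the core belongs to $\mathcal F$. If $\|W\|^2>K^3$, take $I=\emptyset$. Otherwise, Lemma 1(b) settles type III. For type IV, take $I=\bigcap_{S\in\mathcal F}I_S$ from Lemma 2. For each such $I$, apply Lemma 4 with $64K$ in place of $K$. For the complete family, apply Lemma 1(a) instead, with $64K$, $Q_a=\mathrm{Id}$ and $b=K^{3/2}$.

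For types I and II, choose $S\in\mathcal F$ of largest size $s\in\{1,2\}$. The set $I=\{x:\|Z_S(x)\|^2\le K^s\}$ has at most $2^{n^{3-s}}$ possibilities. Fix it and let $I'\subseteq I$. We argue as for the max-norm. Grouping triplets by $u=x_{S^c}$ gives
$$\sum_{x\in I'}\sigma_xX_x\le K^{s/2}\sum_u\|T_u\|,\qquad T_u=\sum_{x\in I':\,x_{S^c}=u}\sigma_x\bigotimes_{a\in S}e_a(x_a).$$
For independent standard Gaussian vectors $g_a$, we have $\|T_u\|\le(\pi/2)^{s/2}\,\mathbb E_g|\langle T_u,\bigotimes_ag_a\rangle|$. Moreover, $\mathbb E\max_i|\langle g_a,e_a(i)\rangle|\le\sqrt{2\log2n}$. Multilinearity now yields
$$\sum_u\|T_u\|\le C\log(2n)\max_{h,h_a}\sum_{x\in I'}\sigma_x\,h(x_{S^c})\prod_{a\in S}h_a(x_a),$$
where $h$ and the $h_a$ range over sign functions. The right side does not depend on the model. It is a maximum over at most $2^{n^{3-s}+sn}$ sign patterns, so its expectation is $\tilde O(\sqrt{n^{3-s}|I'|})$. Apply (F1) with $\Delta=\tilde O(n^{3-s}K^s)$. ∎

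**Proof of Proposition 1.** We first factor the target, following the matrix argument of Linial et al. (2007). Take a Tucker factorization of $X^*$ whose mode-$a$ embeddings span $\mathbb R^{r_a}$, where $r_a\le r$. Change coordinates so that the smallest ellipsoid containing all $\pm e_a(i)$ is the unit ball. John's theorem gives weights $w_a(i)\ge0$ with
$$\sum_iw_a(i)e_a(i)e_a(i)^\top=\mathrm{Id},\qquad\sum_iw_a(i)=r_a.$$
This model is normalized, and
$$\|Z_S(x)\|^2=\sum_{x':\,x'_{S^c}=x_{S^c}}(X^*_{x'})^2\prod_{a\in S}w_a(x'_a)\le r^{|S|}.$$
Its penalty is at most $13\eta$ at every triplet. If $X^*=0$, the zero model has the same property. Since $\inf J\le1$, every $\eta$-minimizer satisfies
$$J(\theta)\le\hat{\mathbb E}(X_x^*-y)^2+14\eta\le5. \tag{4}$$

Consequently $\operatorname{reg}(x)\le1/\eta$ on all but a fraction $5\eta$ of the samples. Put $A=\eta^{-2/\alpha}$. At these samples the embeddings have norm at most $A$, and $\|Z_S\|\le Ar^{|S|/2}$. Divide the embeddings by $A$ and multiply the core by $A^3$. The scores are unchanged, and these samples become $K$-regular with $K=A^4r$.

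For each pair in Lemma 5, define $g(x,y)=(\bar Y_x-y)^2$ on $I$ and $g=4$ elsewhere. The list has logarithmic size at most $CM(\mathcal F)\log^C(2n)$. For incomplete families of type IV, this uses $r^6\le nr$.

By Hoeffding's inequality and a union bound, with probability at least $0.9$ the empirical and true means differ by at most $\eta$ for every $g$ and for $(X_x^*-y)^2$. For the pair assigned to $\theta$, we obtain
$$\mathbb E(\bar X_x-y)^2\le\mathbb Eg+4\eta\le\hat{\mathbb E}g+5\eta\le\hat{\mathbb E}(X_x-y)^2+29\eta.$$
By (4), this is at most $\mathbb E(X_x^*-y)^2+44\eta$. Since $\mathbb E[y\mid x]=X_x^*$, it follows that $\operatorname{err}(\theta)\le44\eta\le\varepsilon$. ∎

## Appendix B: Proofs of the Lower Bounds

For a small absolute constant $c_0$, define the sets of *cheap* triplets of a model by
$$\mathcal C_S=\{x:\rho_S(x)^2\|Z_S(x)\|^2\le c_0r^{|S|}\},\qquad\mathcal C=\bigcup_{S\in\mathcal F}\mathcal C_S.$$

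Replace zero norms by sufficiently small positive numbers and take logarithms. Then $\mathcal C_S$ has the form $\{x:\sum_{a\in S}h_a(x_a)+h(x_{S^c})\le0\}$. These functions form a vector space. On any support, the VC dimension of the sets $\mathcal C_S$ is therefore at most the number of indices used in the modes of $S$, plus the number of values of $x_{S^c}$.

Taking unions of at most seven such sets increases this bound by a constant factor. We use the VC theorem in the following form: for a class of dimension $V\ge1$, any sample of size at least $CV$ estimates all probabilities within $0.05$, with probability at least $0.99$.

**Lemma 6.** *There is $c_0>0$ such that, for all sufficiently large $r$, some $B\in\{\pm1\}^{r\times r\times r}$ has the following property. For every model on $[r]^3$, of any width,*
$$\Big|\Big\{x\in\bigcup_{S\ne\emptyset}\mathcal C_S:B_xX_x>1/2\Big\}\Big|\le0.6\,r^3.$$

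*Proof.* Project each mode of the core onto the span of that mode's embeddings. This preserves the scores and can only enlarge the cheap sets. We may therefore assume that the width is $r$.

We construct a list of sign tensors, independent of $B$, such that for every $B$ and every model some member agrees with $B$ on the displayed set.

First record the seven sets $\mathcal C_S$. By Sauer's lemma there are $\exp(O(r^2\log r))$ possibilities. Next move the direction of each embedding to a point $\hat e_a(i)$ of an $r^{-2}$-net of the unit sphere, choosing arbitrary directions for zero embeddings. This also has $\exp(O(r^2\log r))$ outcomes.

Fix $S$ and a value of $x_{S^c}$. This specifies a group of $r^{|S|}$ triplets with a common $Z_S$. Put $\gamma=(16c_0r^{|S|})^{-1/2}$. If $x\in\mathcal C_S$ lies in the group and $B_xX_x>1/2$, then for large $r$,
$$B_x\Big\langle\frac{Z_S}{\|Z_S\|},\bigotimes_{a\in S}\hat e_a(x_a)\Big\rangle\ge2\gamma-3r^{-2}\ge\gamma.$$
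The perceptron convergence theorem says that unit vectors separated with margin $\gamma$ are correctly classified by a signed sum of at most $t=\lfloor\gamma^{-2}\rfloor$ of them, with repetitions allowed. The number of such sums is at most
$$\binom{2r^{|S|}+t}{t}\le\exp\big(O(c_0\log(1/c_0))\,r^{|S|}\big).$$

Record one sum for each of the $r^{3-|S|}$ groups and each $S$. At a cheap triplet $x$, predict with the first $S$ for which $x\in\mathcal C_S$. Predict $+1$ elsewhere and in case of ties. The resulting list has the required property, and its size is at most
$$\exp\big(O(c_0\log(1/c_0))r^3+O(r^2\log r)\big)\le\exp(0.01r^3)$$
for small $c_0$ and large $r$.

A uniformly random $B$ agrees with a fixed tensor on more than $0.6r^3$ entries with probability at most $\exp(-0.02r^3)$. A union bound completes the proof. ∎

If $\pi$ is uniform on a union of cubes on which $X^*=B$, Lemma 6 applied to each cube gives
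$$\operatorname{err}(\theta)\ge\tfrac14\big(\pi(\mathcal C)-0.6\big). \tag{5}$$

To treat all coefficients together, define
$$\Phi(t)=\inf_{u\in(0,\infty)^3}\Big[\sum_T\mu_Tu_T^\alpha+\sum_{S\in\mathcal F}\lambda_S\Big(\frac{\sqrt{tr^{|S|}}}{u_S}\Big)^\alpha\Big],\qquad u_S=\prod_{a\in S}u_a.$$

**Lemma 7.** *We have $\Phi(c_0)>0$, and $\operatorname{reg}(x)\ge\Phi(c_0)$ whenever $x\notin\mathcal C$. For $0<t\le c_0$,*
$$\Phi(t)\le(t/c_0)^{\alpha/8}\,\Phi(c_0).$$

*Proof.* If some $u_a\ge1$, the first sum is bounded away from zero. Otherwise the second sum is. This proves positivity.

For $x\notin\mathcal C$, substitute $u_a=\|e_a(x_a)\|$, taking a limit if one of these norms vanishes. This gives the second claim.

For the last claim, put $\tau=(t/c_0)^{1/8}$ and replace $(c_0,u)$ by $(t,\tau u)$. Each term is multiplied by $\tau^{\alpha|T|}$ or by $\tau^{\alpha(4-|S|)}$. Both factors are at most $\tau^\alpha$. ∎

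**Proof of Proposition 2.** Use the repeated communities of Section 4.1. We choose $\beta$ small, and then $r_0$ large enough that $\beta r\ge1$.

For $u\in(0,\infty)^3$, let $e_a(i)$ be $u_a$ times the $i$th basis vector. Let $W_x=X_x^*/(u_1u_2u_3)$ at sampled triplets and $W_x=0$ elsewhere. This model has zero training loss. Moreover,
$$\|Z_S(x)\|^2=N_S(x)/u_S^2,$$
where $N_S(x)$ counts the distinct sampled triplets that agree with $x$ outside $S$.

At a training sample, $N_S$ is dominated by $1+\operatorname{Bin}(m,p_S)$. Under uniform sampling, $p_S=n^{|S|-3}$. On the diagonal cubes, $p_S=r^{|S|}/(nr^2)$ for $|S|\le2$. In every case covered by the proposition, $mp_S\le\beta r^{|S|}$ for all $S\in\mathcal F$.

Binomial moment bounds and Markov's inequality give, with probability at least $0.99$,
$$\hat{\mathbb E}N_S^{\alpha/2}\le(tr^{|S|})^{\alpha/2}\quad\text{for all }S\in\mathcal F,\qquad t=C_\alpha\beta,$$
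where $C_\alpha\ge1$ depends only on $\alpha$. This event does not involve the coefficients. On it, optimizing over $u$ yields $\inf J\le\Phi(t)$.

Let $\theta$ be a $0.01$-minimizer. By Lemma 7, the fraction of samples outside $\mathcal C$ is at most
$$2\Phi(t)/\Phi(c_0)\le2(t/c_0)^{\alpha/8}\le0.05$$
for small $\beta$. On the support of $\pi$, the sets $\mathcal C$ have VC dimension $O(n^2)$ for type I and $O(nr)$ for type II. Both bounds are $O(M(\mathcal F)/r)$. The VC theorem gives $\pi(\mathcal C)\ge0.9$, again on an event that does not involve the coefficients. Now (5) gives $\operatorname{err}(\theta)\ge0.075$.

It remains to treat IVR under uniform sampling, with all coefficients in $[\lambda,\Lambda\lambda]$. We still have $\inf J\le\Phi(t)$, where $1/r\le t\le1$. Substitute $u_a=(tr^2)^{1/8}\ge1$ in the definition of $\Phi$. Each of the twelve terms is at most $\Lambda\lambda(tr^2)^{\alpha/4}$. On the other hand, for $x\notin\mathcal C_{12}$,
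$$\operatorname{reg}(x)\ge\lambda\big(\rho_{12}(x)^\alpha+\|Z_{12}(x)\|^\alpha\big)\ge2\lambda(c_0r^2)^{\alpha/4}.$$
The fraction of samples outside $\mathcal C_{12}$ is therefore at most $12\Lambda(t/c_0)^{\alpha/4}$, which is at most $0.05$ for small $\beta$. The sets $\mathcal C_{12}$ have VC dimension at most $3n$. Hence $\pi(\mathcal C)\ge\pi(\mathcal C_{12})\ge0.9$, and (5) applies. ∎

**Proof of Proposition 3.** Use the second instance of Section 4.1, so that $m=|\Gamma|$. For small $\beta$ and large $r$, we have $r+q\le n$, $\beta r\ge1$ and $m\ge\beta r^3/4$.

With probability at least $0.9$, the following three events hold:

- At least $m/3$ samples fall in the cube $[r]^3$.
- These samples estimate the conditional probability of every set $\mathcal C$ on the cube within $0.05$.
- The set $\Gamma_1$ of triplets in $\Gamma$ that are sampled exactly once has size at least $m/5$.

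The first follows from Hoeffding's inequality. The second follows from the VC bound $O(r^2)$. For the third, $\mathbb E|\Gamma_1|=\frac m2(1-\frac1{2m})^{m-1}\ge m/4$, and the bounded differences inequality applies.

Fix any coefficients and a $0.01$-minimizer $\theta$. If at least $95\%$ of the cube samples are cheap, then (5), applied conditionally on the cube, gives $\operatorname{err}(\theta)\ge0.075/2$.

Otherwise at least $m/60$ samples are not cheap. Since $J(\theta)\le1.01$, Lemma 7 gives $\Phi(c_0)\le61$. We show that $\theta$ must then fit the noise.

Let $\hat y_x$ be the average observed label at $x\in\Gamma$, or zero if $x$ was not sampled. Let $v_j$, for $r<j\le r+q$, be orthonormal. Define a model on $\Gamma$ by
$$e_1(i)=q^{-1/2}\sum_j\hat y_{(i,j,j)}v_j,\qquad e_2(j)=e_3(j)=v_j,\qquad W=\sqrt q\sum_jv_j^{\otimes3}.$$
It is normalized and predicts $\hat y$. On $\Gamma$, the squared norms of $Z_2$ and $Z_3$ are at most $1$, those of the matrix variables are at most $q$, and that of the core is $q^2$. Thus $\|Z_S\|^2\le\beta r^{|S|}$ for every $S\ne\{1\}$. After rescaling its modes, its penalty at every triplet of $\Gamma$ is at most
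$$2\Phi(\beta)\le\delta:=122(\beta/c_0)^{\alpha/8}.$$

Restrict $\theta$ to $[r]^3$ and reduce its width to $r$ as in Lemma 6. Let $\theta'$ be the direct sum of this restriction and the rescaled model on $\Gamma$, with a block diagonal core. Its width is $r+q\le D$.

We compare $\theta'$ with $\theta$. On the cube, the scores are unchanged and no penalty term other than the core term increases. On $\Gamma$, the terms other than the core term total at most $\delta$. The core term changes from some $w\le1.01$ to at most $(w^{2/\alpha}+\delta^{2/\alpha})^{\alpha/2}$. By uniform continuity, we can choose $\beta$, depending only on $\alpha$, so that the average penalty increases by at most $0.01$.

At each triplet, the average label minimizes the sum of squared losses. Hence
$$\inf J\le J(\theta')\le J(\theta)+0.01-\frac1m\sum_{x\in\Gamma_1}(X_x-\hat y_x)^2.$$
Since $J(\theta)\le\inf J+0.01$, the sum is at most $0.02m$. So at most $0.08m$ triplets of $\Gamma_1$ have $|X_x-\hat y_x|>1/2$.

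On $\Gamma_1$ we have $|\hat y_x|=1$. Therefore at least $0.12m$ triplets of $\Gamma$ have $|\bar X_x|\ge1/2$. Each has probability $1/(2m)$ and target zero, which gives $\operatorname{err}(\theta)\ge0.015$. ∎

**Proof of Proposition 4.** Any signs on $[r]^3$, or on $[n]\times[r]\times\{1\}$, extend by zeros to a tensor whose unfoldings have rank at most $r$. Let $\pi$ be uniform on the larger of these two sets, and draw its signs independently and uniformly.

At least half of the set is unobserved. Conditionally on the sample and the estimator's output, each unobserved entry has squared error at least one with probability at least $1/2$, independently of the others. For large $r$, Hoeffding's inequality gives $\operatorname{err}\ge1/5$ with probability at least $0.9$. By averaging, some fixed choice of signs has the same property. ∎
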